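# Nearly Quadratic Motion Planning on Strongly Triconnected Directed Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Objects occupy distinct vertices of a directed graph, and a move takes one object along an arc to an empty vertex. Even on biconnected undirected graphs with $n$ vertices, a feasible rearrangement may need $\Omega(n^3)$ moves. We show that if a directed graph is strongly connected and its underlying graph is triconnected, then every feasible instance can be solved with $n^{2+o(1)}$ moves, even when only one vertex is empty. The exponent 2 is optimal. More generally, we determine which strongly biconnected directed graphs admit such a bound with one empty vertex, provided that the underlying graph is not a cycle. Let $n-b$ be the largest number of edges of the underlying graph any two of which form a cut. The bound holds if and only if $b\ge n^{1-o(1)}$.

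## 1 Introduction

Motion planning on graphs asks how to bring robots to their destinations when each vertex holds at most one object. Papadimitriou et al. [PRST94] studied one robot among movable obstacles. At the other extreme, every object has a destination and there is a single empty vertex, or *hole*. This generalization of the 15-puzzle was solved by Wilson [Wil74]. Kornhauser, Miller and Spirakis [KMS84] proved that every feasible instance on an undirected graph can be solved with $O(n^3)$ moves. The cubic bound is attained on biconnected graphs.

Wu and Grumbach [WG09] carried the problem over to directed graphs (digraphs). They called a digraph *strongly biconnected* if it is strongly connected and its underlying graph is biconnected. They characterized these digraphs by open ear decompositions (see also [Grö79]), and deduced that one hole suffices to move one robot. Among their proposals for further work were the properties of strongly triconnected digraphs, and the problem of Wilson and Kornhauser et al. on digraphs.

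Feasibility for the latter problem is now understood. Botea, Bonusi and Surynek [BBS18] gave a polynomial algorithm for strongly biconnected digraphs with at least two holes. On any strongly connected digraph, a move can be undone with $O(n^2)$ moves [ASCL22, Neb23], which gives solutions of length $O(n^5)$.

Less is known about the graphs on which solutions are short. There are diameter bounds under strong minimum degree conditions [AL25, Maw26]. In a different model, with simultaneous moves and rotations, McManamon and Yu [MY26] showed that $O(n)$ rounds suffice on triconnected planar cubic graphs. We know of no published subcubic bound on the number of moves for all triconnected graphs, even undirected ones.

In this paper, we connect the two proposals of Wu and Grumbach. We show that on a strongly triconnected digraph every feasible instance, with any number of robots and obstacles, can be solved with
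$$n^2\,2^{O(\sqrt{\log n\log\log n})}$$
moves (Corollary 18). This follows from a result on all strongly biconnected digraphs whose underlying graph is not a cycle. We measure the distance from being a cycle by a parameter $b$ (Definition 3). With one hole, $(n/b)^{O(1)}n^{2+o(1)}$ moves suffice for every feasible instance (Theorem 16). If $b\le n/10$, some feasible instance needs $\Omega(n^3/b)$ moves (Theorem 17). Within this class, closeness to a cycle is therefore the only obstruction to nearly quadratic solutions.

The usual method prepares a local exchange, performs it, and undoes the preparation. On a digraph with long cycles the last step is too expensive. We build instead one sequence of moves with many independent optional modifications, and show that these modifications generate all even permutations. The main tool is a procedure, based on a special open ear decomposition, which gathers many objects on a cycle at once.

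Several ingredients are borrowed. Permutations of small support are obtained from two overlapping cycles, as in [KMS84, Neb23]. We route along conditioned random walks, as in [ACG94], and we use sorting networks [Bat68]. The lower bound is a cyclic-order argument of the kind used in [KMS84, MY26].

Section 2 gives an example, and Section 3 fixes the terminology. Section 4 proves three structural theorems, and Section 5 presents the gathering procedure. Digraphs with a long cycle are treated in Section 6, and the general case in Section 7.

## 2 A motivating example

Take a directed cycle and add one vertex which bypasses one of its vertices. A trip of the hole round this digraph costs $n-1$ moves and changes the cyclic order of the objects only locally. A thorough change of that order takes $\Omega(n^3)$ moves.

Now let $n=2k\ge 8$. Take two paths $x_1\cdots x_k$ and $y_1\cdots y_k$, the arcs $(x_i,y_i)$, and the arcs $(x_k,y_1)$ and $(y_k,x_1)$. This digraph is strongly connected, and its underlying graph is a Möbius ladder, which is triconnected. Every directed cycle has more than $k$ vertices. With one hole, there are therefore at least $k-1$ moves between two successive moves of the same object. Bringing a single object from $x_1$ to $y_k$ already takes $\Omega(n^2)$ moves.

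The exponent 2 in our bound is thus optimal. The example also shows that we cannot treat the objects one after another: all of them must be placed for about the price of one.

## 3 Preliminaries

Digraphs have no loops or parallel arcs, but opposite arcs are allowed. Paths, walks and cycles of a digraph are directed. The underlying graph of $D$ is denoted by $\mathcal G(D)$. We call $D$ *strongly triconnected* if it is strongly connected and $\mathcal G(D)$ is triconnected. For a sub-digraph $H$, an *$H$-path* is a path with distinct ends in $H$ and with no arc or internal vertex in $H$. Logarithms are binary.

**Theorem 1** ([WG09], Theorems 8 and 9 and their proofs).

*(a) Let $H$ be a proper sub-digraph of $D$ with at least two vertices, and let both be strongly biconnected. Then $D$ has an $H$-path, and adding an $H$-path to $H$ preserves strong biconnectivity.*

*(b) If $D$ is strongly connected, each biconnected component of $\mathcal G(D)$ induces a strongly biconnected digraph.*

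We call the digraphs in (b) the *blocks* of $D$. In a strongly biconnected digraph, each cycle lies in a spanning strongly biconnected sub-digraph with at most $2n$ arcs: apply (a) repeatedly and discard the paths consisting of one arc.

By the *cycle space* of a digraph we mean the binary cycle space of the multigraph with one edge for each arc. If the digraph is strongly connected, an ear decomposition shows that its directed cycles span this space.

Until Corollary 18, there are $n-1$ distinct objects and one hole. When an object crosses an arc, the hole crosses it backwards. A *lap* of a closed walk takes the hole once backwards round that walk. Let $\operatorname{diam}(D)$ be the largest number of moves needed to go from a configuration to one reachable from it.

**Theorem 2** ([Wil74, KMS84, Neb23]). *If $D$ is strongly connected, then reachability is the same in $D$ as in $\mathcal G(D)$, and $\operatorname{diam}(D)=O(n^5)$. If moreover $\mathcal G(D)$ is biconnected and not a cycle, and $n\ge8$, then every even permutation of the objects can be realized.*

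Fix a vertex $r$, and call the other vertices *positions*. A closed walk of the hole from $r$ permutes the positions, and the permutation has the parity of the length of the walk. The *cost* of a permutation is the least length of a walk realizing it.

If an odd permutation can be realized, then $D$ has an odd cycle, so some odd permutation has cost at most $3n$. Moving the hole to or from $r$ takes at most $n$ moves. Hence, for strongly connected $D$,
$$\operatorname{diam}(D)\le 5n+\text{the largest cost of an even permutation}.\tag{1}$$

**Definition 3.** Let $D$ be strongly biconnected, with $n\ge3$. A set $F$ of edges of $\mathcal G(D)$ is a *series set* if deleting any two of its edges disconnects $\mathcal G(D)$. Put $b(D)=n-\max|F|$, the maximum being over all series sets.

If $|F|\ge2$, then $\mathcal G(D)-F$ has $|F|$ components, which the edges of $F$ join in a ring. We call them *beads*. In particular, $b(D)=0$ exactly when $\mathcal G(D)$ is a cycle.

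**Proposition 4.** *(a) If $\mathcal G(D)$ has minimum degree at least 3, then $b(D)\ge n/2$. (b) $D$ has a cycle with at least $n-b(D)$ vertices.*

*Proof.* In (a), no bead is a single vertex. For (b), let $F$ be a series set with $|F|\ge3$. An element of the cycle space meets each cut evenly. So the number of its arcs lying over an edge of $F$ has the same parity for all edges of $F$. This parity is odd for some element, and hence for some directed cycle. That cycle uses every edge of $F$. ∎

**Proposition 5.** *Let a set be divided into $q\ge2$ groups of equal size, except that the last may be smaller. There is a fixed sequence of pairs of groups, made of $O(\log^2q)$ successive matchings, such that every permutation is a product of factors supported on these pairs, in this order. For an even permutation all factors can be taken even, if two prescribed elements are added to every support.*

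*Proof.* Batcher's sorting network [Bat68] has depth $O(\log^2q)$. It also sorts groups of equal size, if each comparator sorts the union of two groups [Knu98, Section 5.3.4, Exercise 38]. Pad the last group with large dummy elements, which never move. This proves the first assertion.

Let $\theta$ exchange the two prescribed elements. In an even product $\pi_1\cdots\pi_s$, replace $\pi_i$ by $\theta^{\varepsilon_{i-1}}\pi_i\theta^{\varepsilon_i}$, where $\varepsilon_i$ is the parity of $\pi_1\cdots\pi_i$. ∎

## 4 Structure of strongly biconnected digraphs

In this section $D$ is strongly biconnected. We first construct an open ear decomposition adapted to the motion of objects.

A *turn* is a pair $(a,c)$ of consecutive arcs of some cycle of $D$. Fix a cycle $C$ and a vertex $r$ on it. Number the arcs of $C$ in order, starting from $r$, and call SCAN$(C)$. Arcs are compared by their numbers.

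> **SCAN$(P)$.** For each arc $a$ of $P$ in order, repeat the following while there is an unnumbered arc $c$ for which $a$ is the smallest numbered arc such that $(a,c)$ is a turn.
> 1. Choose a cycle containing this turn. Follow it from $c$ up to the first vertex incident with a numbered arc, and let $P'$ be the path obtained.
> 2. Give the next numbers to the arcs of $P'$, in order. Make $P'$ a child of $P$, and call SCAN$(P')$.

We call $C$ and the paths $P'$ *ears*. The ends of $P'$ are distinct, because the chosen cycle visits the tail of $a$ before it closes.

For a numbered arc $c$ outside $C$, let $p(c)$ be the smallest arc such that $(p(c),c)$ is a turn. For the first arc of $P'$, this is $a$. For any other arc of $P'$, it is the preceding arc of $P'$. By definition,
$$\text{if a walk leaves a vertex by }c\text{ and first returns to it by }e,\text{ then }e\ge p(c).\tag{2}$$

**Definition 6.** Let $P_k$ be an ear with successive ancestors $P_0=C,P_1,\dots,P_{k-1}$, where $k\ge1$. For $j\ge1$, let $c_j$ be the first arc of $P_j$, let $u_j$ be its tail, and put $a_j=p(c_j)$.

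- The *trail* of $P_k$ follows $P_1$ up to and including $a_2$, then $P_2$ up to and including $a_3$, and so on, and finally all of $P_k$. Let $T_k$ consist of the vertices of $C$ and the tails of the arcs of the trail.
- A *return path* of $P_k$ leads from the last vertex of $P_k$ to a vertex $z\in T_k\setminus\{u_k\}$. It contains no other vertex of $T_k$, and all its arcs are smaller than $c_k$. It may have no arcs.
- The *level* of this path is the index of the ear containing the last arc of the trail which leaves $z$. If there is no such arc, the level is $0$. The level is always less than $k$.
- The corresponding *tour* is a closed walk from $z$. If the level is $0$, it follows $C$ to $u_1$ and then the whole trail. Otherwise it follows the trail from the last arc leaving $z$. In both cases it ends with the return path.

On a trail, the arc preceding $c$ is $p(c)$. A trail may visit a vertex several times.

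For each ear $P_k$ choose a return path of least level. Write $f(P_k)$ for this level and $Z_k$ for the tour, and put $Z_0=C$. No arc of $Z_k$ is larger than the last arc of $P_k$.

**Theorem 7.** *SCAN numbers all arcs, and every ear other than $C$ has a return path. If $1\le i\le f(P_k)$, the chosen return paths of $P_k$ and of its ancestor $P_i$ have no common arc.*

*Proof.* Let $H$ be the sub-digraph numbered at some stage. It is strongly biconnected, so the first arc of any $H$-path forms a turn with an arc of $H$. By the time the smallest such arc has been completely scanned, that first arc is numbered. Theorem 1(a) now gives the first assertion.

We prove the existence of a return path by induction on $k$. Let $H$ consist of the arcs smaller than $c_k$. Follow the cycle chosen for $P_k$ beyond the end of $P_k$. Stop at the tail of $a_k$, or earlier if the next arc is not in $H$, and call the vertex reached $y$.

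If we stop early, the next arc begins an $H$-path. Then some arc entering $y$ had not been completely scanned when $P_k$ was created. In both cases, therefore, $y\ne u_k$ and $y$ lies on an ancestor of $P_k$.

The union of $Z_0,\dots,Z_{k-1}$ is strongly connected. Continue inside it from $y$ until $u_k$ is first reached. The largest arc of this union entering $u_k$ is $a_k$, so by (2) we arrive by $a_k$. The tail of $a_k$ belongs to $T_k$. Thus our walk meets $T_k$ before it meets $u_k$, and it contains a return path.

Finally, suppose that the return paths of $P_k$ and $P_i$ share an arc. Follow the former to that arc, and then the latter until the first vertex $z'\in T_k$. The last arc $e$ of this walk is smaller than $c_i$. If the trail of $P_k$ leaves $z'$, let $c$ be the last arc by which it does so. By (2), $p(c)\le e<c_i$, so $c\le c_i$. Moreover $c\ne c_i$, since the return path of $P_i$ avoids $u_i$. We have found a return path of $P_k$ of level less than $i$, a contradiction. ∎

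The next theorem describes digraphs with a long cycle.

**Theorem 8.** *Let $\delta$ be larger than a suitable absolute constant. Suppose that $b(D)\ge\delta$ and that $D$ has a cycle with at least $\delta$ vertices. Then $D$ has a cycle $C$, with $L=\Omega(\delta)$ vertices, for which one of the following holds.*

*(I) There are $\Omega(\delta)$ vertices outside $C$.*

*(II) There are a subpath $J$ of $C$ with $\lfloor (L-1)/10\rfloor$ vertices and vertex-disjoint cycles $Y_1,Y_2,\dots$ with the following properties. Each $Y_j$ consists of a $C$-path and a subpath of $J$ with $\ell_j\ge2$ arcs, and $\sum_j\ell_j=\Omega(\delta)$.*

*Proof.* Start with a cycle $C$ of length $L\ge\delta$. We may assume that the number $\omega$ of vertices outside $C$ is less than $\delta/10$. If the ends of a $C$-path are at least $L/100$ apart in both directions along $C$, then this path and a part of $C$ form a cycle satisfying (I). So assume that each $C$-path has a *span*, that is, a subpath of $C$ between its ends with fewer than $L/100$ arcs. Call an arc of $C$ *covered* if it lies in a span with at least two arcs.

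**Claim.** At least $\delta/2$ arcs are covered.

For $w$ outside $C$, let $I(w)$ be the set of vertices of $C$ from which a path leads to $w$ without meeting $C$ again. Define $O(w)$ likewise, using paths from $w$ to $C$. Choose $i_w\in I(w)$ and $o_w\in O(w)$. Let $F$ be the set of uncovered edges of $C$ which are incident with no chosen vertex.

A vertex of $I(w)$ and a vertex of $O(w)$ are equal, or are the ends of a $C$-path. It follows that $I(w)$ lies in the component of $C-F$ containing $o_w$, and $O(w)$ in the one containing $i_w$. These components coincide, and we assign $w$ to this component.

If $(w,w')$ is an arc outside $C$, then $I(w)\subseteq I(w')$. Hence every edge of $\mathcal G(D)$ outside $F$ has both ends in, or assigned to, the same component. So $F$ is a series set. Therefore $b(D)\le n-|F|$, which is at most $5\omega$ plus the number of covered arcs. This proves the claim.

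Call a $C$-path *forward* if it starts at the first vertex of its span, and *backward* otherwise. A bounded number of subpaths with $\lfloor (L-1)/10\rfloor$ vertices suffice for every span to lie in one of them. For one such subpath $J$ and one of the two types, the spans in $J$ with at least two arcs therefore cover $\Omega(\delta)$ arcs.

Among the inclusion-maximal spans of this kind, take a minimal family covering the same arcs. Keeping alternate members gives vertex-disjoint spans with $\Omega(\delta)$ arcs in total.

If they are forward, replace them in $J$ by their $C$-paths, and shorten the resulting walk to a path. With the rest of $C$, this path forms a cycle which avoids the internal vertices of the spans. It satisfies (I).

If they are backward, their $C$-paths are disjoint. Indeed, two intersecting ones would contain a backward $C$-path with a larger span in $J$. This gives (II). ∎

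Digraphs without a long cycle can be covered by few small pieces.

**Theorem 9.** *Let $8\le h\le n/3$. Suppose that $D$ has at most $2n$ arcs and no cycle with more than $h$ vertices. Then the vertices of $D$ are covered by a sequence of $O((n/h)^2\log n)$ strongly biconnected sub-digraphs, called cells. Each cell has between $3h$ and $18h$ vertices, and consecutive cells share an arc.*

*Proof.* Let $H$ be a strongly connected sub-digraph with at least two vertices. Call a strongly connected sub-digraph of $H$ *large* if it has more than half of the vertices of $H$. We first find a cycle meeting all large sub-digraphs, by the usual argument for brambles (compare [BBR07]).

Grow a path whose last vertex lies in a large strong component of $H$ minus the other vertices of the path. As long as deleting the whole path leaves a large component, extend the path to that component inside the previous one. We end with a path meeting all large sub-digraphs. Take a minimal such path, from $x$ to $y$. If $x=y$, any cycle through $x$ will do. Otherwise, one large sub-digraph meets the path only in $x$, and another only in $y$. Their union is strongly connected, so it closes the path to a cycle. Call the cycle $C$.

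Take a shortest-path forest in $H$ directed away from $V(C)$, and one directed towards $V(C)$. Let $A(v)$ and $B(v)$ be their paths to and from $v$. Let $U$ be the set of vertices on cycles of $H$ which meet $C$. For $v\in U$, both paths have at most $h$ arcs. Cut a preorder of each forest into intervals of $h$ vertices. The paths of the vertices of $U$ in one interval have at most $2h$ arcs altogether.

Consider the pairs $(v,w)\in U^2$ which are arcs of $H$ or satisfy $v=w$. Let $W(v,w)$ be the closed walk formed by $A(v)$, the arc $(v,w)$ if $v\neq w$, the path $B(w)$, and a part of $C$. Classify the pairs by the interval of $v$ in the first forest and that of $w$ in the second. Split each class into as few sets of at most $h$ pairs as possible. For each set, take the union of its walks with $C$.

If $H$ has $m>h$ arcs, this gives $O((m/h)^2)$ strongly connected digraphs, each with at most $6h$ arcs. For a cycle $Y$ of $H$ meeting $C$, the binary sum
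$$Y+\sum_{(v,w)\in Y}W(v,w)+\sum_{v\in Y}W(v,v)$$
is an element of the cycle space contained in $C$, so it is $0$ or $C$. Thus the cycle spaces of our digraphs together span $Y$.

Start with $H=D$, and recurse on the nontrivial strong components of $H-V(C)$. A component with at most $h$ arcs is kept whole. The recursion has depth $O(\log n)$. Replace all the digraphs obtained by their blocks. These blocks have $O(n^2h^{-1}\log n)$ arcs in total, and their cycle spaces span that of $D$.

Join two blocks when they share an arc. The resulting graph is connected. Otherwise the cycle space of $D$ would be a direct sum over two complementary nonempty sets of arcs. This is impossible, because any two edges of a biconnected multigraph lie on a common circuit.

Walk round a spanning tree of this graph, and cut the walk each time the blocks visited since the last cut have $12h$ or more distinct arcs. Each piece gives a strongly biconnected digraph with at most $18h$ arcs. In each piece but the last, the blocks other than the one nearest the root have at least $6h$ arcs. A block is counted in this way at most twice, since the tree edge to its parent is crossed twice. So there are $O((n/h)^2\log n)$ pieces.

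Finally, enlarge the small pieces to at least $3h$ vertices by Theorem 1(a). Each added path lies on a cycle, so it brings fewer than $h$ vertices. ∎

## 5 Gathering objects on a cycle

Let $D$ be strongly biconnected, let $C$ be a cycle with $L$ vertices, and put the hole at $r\in C$. Suppose that at most $(1-\eta)(L-1)$ objects are *marked*, where $\eta>0$. We shall bring all marked objects onto $C$. We may assume that $D$ has $m\le2n$ arcs.

We use the ears and tours of Section 4. The *checkpoints* of $Z_k$ are the arcs $a_j$ with $f(P_k)<j\le k$. The tour $Z_0$ has none. All laps in this section obey the following rule.

> **Checkpoint rule.** Suppose that the hole is about to cross a checkpoint $a_j$ of the current tour. As long as the object at the tail of $a_j$ is marked, first make an *auxiliary* lap of $Z_{j-1}$, beginning with $a_j$.

The rule is recursive, and we assign each move to the innermost lap in progress. Note that $a_j$ is not a checkpoint of $Z_{j-1}$. The algorithm is the call CLEAR$(C)$.

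> **CLEAR$(P_k)$.** The hole starts and ends at $u_k$, or at $r$ if $k=0$.
> 1. Make one lap of $Z_k$, the *main* lap. Just before it crosses an arc $a$ of $P_k$, call CLEAR on the children of $P_k$ created while $a$ was scanned, the latest first.
> 2. If $k\ge1$, make as many further laps of $Z_k$ as $P_k$ has arcs.
>
> For $k\ge1$, all these laps begin with $a_k$.

We need two observations. Suppose that an object crosses an arc $e$, and that its next move is along an arc $c$ outside $C$. Meanwhile the hole has travelled from the tail of $e$ to the head of $c$, avoiding their common vertex. By (2),
$$e\ge p(c).\tag{3}$$

Secondly, during CLEAR$(P_i)$ the arc $a_i$ is crossed only as a checkpoint, or as the first move of an auxiliary lap of $Z_{i-1}$. In the latter case the object leaves $u_i$ again before that lap ends, by an arc smaller than $c_i$. Hence
$$\text{during CLEAR}(P_i),\text{ an object which crosses }a_i\text{ and next }c_i\text{ is unmarked.}\tag{4}$$

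**Theorem 10.** *When CLEAR$(C)$ ends, all marked objects are on $C$.*

*Proof.* Consider a lap in step 2 of CLEAR$(P_k)$. The object which crosses $c_k$ entered $u_k$ after this lap began, along an arc of one of $Z_0,\dots,Z_k$. The largest such arc entering $u_k$ is $a_k$. By (3) and (4), the object is unmarked. So step 2 fills the internal vertices of $P_k$ with unmarked objects.

The calls end in the reverse order of creation of the ears. All later moves therefore use arcs smaller than $c_k$, and do not touch these vertices. Every vertex outside $C$ is internal to some ear. ∎

**Theorem 11.** *CLEAR$(C)$ ends after $O(n^2/\eta)$ moves.*

*Proof.* The counts below apply to every initial part of the execution, so they also prove termination.

Consider an auxiliary lap of $Z_i$, where $i\ge1$. It begins with a marked object $x$ crossing the arc $a_{i+1}$ of $P_i$. Trace the moves of $x$ backwards, as long as they are along successive arcs of $P_i$ and occur during CLEAR$(P_i)$. Let $c$ be the earliest arc found, and $u$ its tail.

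**Claim.** Either $x$ had been at $u$ since CLEAR$(P_i)$ began, or it entered $u$ along the last arc of a tour $Z_k$, in a lap of that tour. In the second case, $P_k$ is a descendant of $P_i$ and $f(P_k)\ge i$.

Suppose that $x$ entered $u$ during CLEAR$(P_i)$, along an arc $e$, in a lap of $Z_k$. If $k<i$, or if $e$ is on $C$, then (3) forces $c=c_i$ and $e=a_i$. This contradicts (4).

So $P_k$ is $P_i$ or a descendant of it. Since the children of $P_i$ are cleared from the latest to the earliest, $c$ lies on the trail of $P_k$. Thus $u\in T_k$.

Suppose that $e$ is not the last arc of $Z_k$. No arc of the return path leaves $T_k$, so $e$ and its successor both lie on the trail. As $x$ is marked, $e$ is not a checkpoint, and these two arcs belong to the same ear. Then $u$ is internal to that ear, and $e$ is the smallest arc entering $u$. By (3), $e=p(c)$, so the successor is $c$. Hence $e$ precedes $c$ on $P_i$, contrary to the choice of $c$.

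Therefore $e$ is the last arc of $Z_k$, and the return path ends at $u$. Since the trail arc $c$ leaves $u$, the level is at least $i$. This proves the claim.

In the second case of the claim, we say that the lap of $Z_k$ *causes* the auxiliary lap. While an object runs along $P_i$, it starts at most one auxiliary lap of $Z_i$, because the children attached further on have already been cleared. So each lap causes at most one lap. For the same reason, the first case of the claim occurs at most once for each arc $c$.

Leaving aside the laps of $C$, there are at most $2m$ laps which are not auxiliary. All laps other than those of $C$ thus fall into at most $3m$ sequences, in which each lap causes the next.

In such a sequence, a lap of $Z_k$ is followed by laps belonging to ancestors of index at most $f(P_k)$. By Theorem 7, the return paths in the sequence are pairwise arc-disjoint. The other arcs of $Z_k$ lie in $P_{f(P_k)},\dots,P_k$, so each ear is used in this way by at most two laps of the sequence. A sequence therefore has at most $3m$ moves, and all sequences together have at most $9m^2$.

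It remains to count the auxiliary laps of $C$. Call a move an *event* if it crosses the first arc of a child of $C$, crosses a checkpoint on $C$, or belongs to the main lap of $C$. Each sequence has at most two laps of level at most 1. So there are $O(m)$ events.

At the end of an auxiliary lap of $C$, at least $\eta(L-1)$ unmarked objects are on $C$, and each last moved along $C$. We show that each takes part in an event before $L$ more such laps are completed. By (3), it can only depart from the arcs of $C$ by the first arc of a child, which is an event. Otherwise it travels all round $C$. The next arc to be crossed by the main lap advances in the opposite direction, so the object crosses this arc at some time. Being unmarked, it does not do so in an auxiliary lap of $C$, and the crossing is an event.

There are thus $O(L+m/\eta)$ laps of $C$, each with $L$ moves. ∎

## 6 Motion planning on digraphs with a long cycle

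In this section $D$ is strongly biconnected and $K\ge\log n$. We assume that $b(D)\ge n/K$ and that some cycle has at least $n/K$ vertices. Our aim is the bound $\operatorname{diam}(D)\le K^{O(1)}n^2$. By Theorem 2, we may assume that $n$ exceeds a large fixed power of $K$.

Call a permutation *cheap* if its cost is at most $K^{O(1)}n^2$. All implied exponents are absolute constants. Take $C$ from Theorem 8, with $\delta=n/K$, and put $M=L-1$ and $N=n-1$. In case (I), let $J$ be any subpath of $C$ with $\lfloor M/10\rfloor$ vertices. In both cases choose $r$ on $C$ outside $J$. Identify the set $R=V(C)\setminus\{r\}$ with $\mathbb Z_M$, so that a lap of $C$ adds 1. Permutations are composed from right to left.

**Proposition 12.** *There are a permutation $g$ and $\Omega(M)$ permutations $t_i$, called switches, such that $g\prod_{i\in I}t_i$ has cost $O(n^2)$ for every set $I$ of indices. The switches have disjoint supports. They are all 3-cycles or all double transpositions.*

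*Proof.* In both cases of Theorem 8 there is a $C$-path $P$, from $u$ to $v$ say, which is not the reverse of an arc of $C$. We may start and end with the hole at $u$.

The objects on $C$ from $v$ to $u$ form a queue $S$. The other objects on $C$ form a queue $A$, and those inside $P$ form a queue $B$. Let $\alpha$ be a lap of $C$, and let $\beta$ be a lap of the other cycle of $C\cup P$. The lap $\alpha$ moves the first object of $S$ to the back of $A$, and then the first object of $A$ to the back of $S$. The lap $\beta$ does the same with $B$.

Call "$\alpha$, then $\beta$" a *double step*, and compare it with "$\beta$, then $\alpha$". Suppose that $|S|\ge2$ and that $A$ and $B$ are nonempty. Then the outcomes differ by exchanging the first two objects of $S$, and exchanging the first objects of $A$ and $B$. In the remaining cases exactly three of these four objects exist, and the outcomes differ by a 3-cycle on them. We say that the double step *involves* these objects.

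Divide the $M$ objects initially on $C$ into $\lfloor M/2\rfloor$ consecutive pairs. If the two foremost objects on $C$ form a pair which has not yet passed $u$, make a double step. Otherwise make the lap $\alpha$. Stop when all $M$ objects have passed $u$.

A pair fails to give a double step only if a lap $\beta$ has inserted an object between its members. So at least half of the pairs give double steps. There are at most $M/2$ insertions, and hence at most $3M/2$ laps.

An object is involved at most once as a member of a pair, and at most once as the first object of $B$. It is involved at most twice as the first object of $A$, since returning there takes at least $M$ laps. So each double step shares objects with at most 12 others, and we can select $\Omega(M)$ double steps involving disjoint sets.

Let $g$ be the effect of the whole sequence. Reversing the order of the two laps in any of the selected double steps gives the required products. ∎

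**Proposition 13.** *There is a random cheap permutation $\sigma$ such that, for all positions $x\ne y$ and $x'\ne y'$,*
$$\frac{1}{2N(N-1)}\le\Pr[\sigma x=x',\ \sigma y=y']\le\frac{3}{2N(N-1)}.$$

*Proof.* Let $\rho$ be a uniformly random rotation of $R$. Let $\gamma$ be the permutation given by Section 5 when we mark the objects on $R\setminus J$ and those on a uniformly random set of $\lfloor M/20\rfloor$ positions. Both have cost $O(n^2)$. Any two given objects are both marked with probability at least $K^{-O(1)}$. Different uses of $\rho$ and $\gamma$ will be independent.

**Claim.** There is a random cheap permutation $\tau$ with the following property. For all $x\ne y$ there are weights $\nu(z)\ge0$, of sum at least $K^{-O(1)}$, such that
$$\Pr[\tau x=z,\ \tau y=w]\ge\nu(z)/M\qquad\text{for all positions }z\text{ and all }w\in R\setminus J.$$

We name objects by their starting positions. Begin with $\gamma$ and then $\rho$, and condition on $x$ and $y$ being on $R$. The position of $x$ is now uniform on $R$.

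*Case (I).* Put $k=\lfloor\min(M,n-L)/8\rfloor$, so that $k=\Omega(n/K)$. Choose a uniformly random set $X\subseteq R$ of size $2k$. Gather on $C$ the objects on $R\setminus X$ and those on $k$ fixed vertices outside $C$. This is cheap by Theorem 11, with $\eta=k/M$.

At least $k$ objects from $X$ end outside $C$, so this happens to $x$ with probability at least $k/M$. Both $x$ and $y$ are in $X$ with probability at most $(2k/M)^2\le k/(2M)$. Hence, with probability at least $k/(2M)$, the object $x$ leaves $C$ and $y$ stays. A final $\rho$ makes $y$ uniform on $R$ without moving $x$.

*Case (II).* Let $Y_j$ meet $J$ in the path from $u_j$ to $v_j$. Among the $\ell_j$ objects on this path before $v_j$, choose $\lfloor\ell_j/2\rfloor$ at random and call them *residents*. With probability $\Omega(1/K)$, the object $x$ is a resident and $y$ is not.

Choose $s$ uniformly in $\{1,\dots,M\}$, and make $s$ laps of $C$. Whenever the hole reaches $u_j$, make laps of $Y_j$ until the object at $v_j$ is not a resident. In this way the residents stay on their cycles $Y_j$, and the other objects of $C$ stay on $C$.

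Between two departures of a resident from $v_j$, at least $\ell_j/2$ other objects leave $v_j$, each in a different lap of $C$. So each $Y_j$ receives $O(M)$ laps. The cycles $Y_j$ are disjoint, and the total cost is $O(n^2)$.

The object $y$ advances in each lap of $C$, and it can skip positions only inside $J$. For each $w\in R\setminus J$, there is therefore a value of $s$ for which $y$ ends at $w$.

In the last lap of $C$, just before the hole leaves $u_j$, add a uniformly random rotation of the objects of $Y_j$, for each $j$. This does not affect an object which was going to end in $R\setminus J$. It makes $x$ uniform on the corresponding set $V(Y_j)\setminus\{u_j\}$, whatever the value of $s$. The claim follows.

Now put $\varphi=\rho\gamma\tau$. Consider a position $z$ and an outcome of $\gamma$ for which the object on $z$ is marked. The set
$$\Delta=\{\gamma w-\gamma z:w\in R\setminus J\}\subseteq\mathbb Z_M$$
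has at least $0.9M$ elements. Thus there are weights $\mu(\Delta)$ on sets of at least this size, with sum at least $K^{-O(1)}$, such that
$$\Pr[\varphi x=v,\ \varphi y=v+d]\ge M^{-2}\sum_{\Delta\ni d}\mu(\Delta)\qquad(v,d\in\mathbb Z_M).$$

Conditions (I) and (II) are preserved when all arcs are reversed. Construct $\varphi'$ independently in the reversed digraph. Reading its moves backwards shows that $\varphi'^{-1}$ is cheap in $D$. Any two sets $\Delta$ share at least $0.8M$ elements. Hence $\varphi'^{-1}\varphi$ sends $(x,y)$ to $(x',y')$ with probability at least $K^{-O(1)}M^{-2}$.

The transition matrix of this random permutation on ordered pairs is doubly stochastic. It is entrywise at least $\varepsilon=K^{-O(1)}$ times the uniform matrix. The entries of its $s$-th power therefore differ from the uniform value by at most $(1-\varepsilon)^s$. Let $\sigma$ be a product of $O(\varepsilon^{-1}\log n)$ independent copies. ∎

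A *gate* is a permutation of the positions with the same cycle type as the switches.

**Proposition 14.** *There is an integer $k_0\ge N/K^{O(1)}$ with the following property. For any $k\le k_0$ gates with disjoint supports, there is a cheap permutation $\pi$ such that $\pi d\pi^{-1}$ is a switch for at least half of these gates $d$.*

*Proof.* A *stage* consists of an independent copy of $\sigma$, followed by $g\prod_{i\in I}t_i$, where $I$ is still to be chosen. Let $t$ be the product of all switches. Suppose that a single object decides by a fair coin whether the switch containing it, if any, is used. We call its motion a *free walk*. The matrix of a stage is then the doubly stochastic matrix $Q=g\,\frac{1+t}{2}\,\sigma$.

For a vector $\xi$ with sum zero, Proposition 13 gives
$$\mathbb E\|Q\xi\|^2=\|\xi\|^2-\frac14\sum_{v}\mathbb E\big((\sigma\xi)_v-(\sigma\xi)_{tv}\big)^2\le\Big(1-\frac{|\operatorname{supp}t|}{4N}\Big)\|\xi\|^2 .$$
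Apply this to each unit vector minus the uniform vector, and use Markov's inequality. For some $q=K^{O(1)}$, with probability at least $0.99$, all entries of the matrix of $q$ stages lie between $1/(2N)$ and $2/N$.

Form a network of $2q$ stages followed by one more copy of $\sigma$. Call it *good* if both halves satisfy these bounds. This has probability at least $0.98$. Let $k_0$ be the smaller of $\lfloor N/(10^4q)\rfloor$ and the number of switches.

Assign a different switch to each gate, and choose a bijection between their supports which conjugates the gate to the switch. This gives at most $4k$ demands $x\mapsto y$, with distinct sources and distinct targets. In a good network, choose a route for each demand independently, as a free walk from $x$ conditioned to end at $y$.

By the bounds on the entries, the distribution of the first half of a route is at most 4 times that of a free walk from $x$. The distribution of its second half is at most 4 times that of a free walk run backwards from $y$.

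Two routes *clash* if, at some stage, they are in the support of the same switch. Two free walks from different positions remain at different positions until they clash. Averaged over the network, a first clash at a given stage has probability at most $5/N$, by Proposition 13. The same holds backwards.

So the probability that the network is good and two given routes clash is at most $16\cdot2q\cdot5/N$. For a given gate, the probability that the network is good and none of its routes has a clash is thus at least
$$0.98-16k\cdot160q/N\ge 1/2.$$
Fix an outcome in which this holds for at least half of the gates, and set the switches as their routes require. ∎

**Theorem 15.** *Let $D$ be strongly biconnected and $K\ge\log n$. If $b(D)\ge n/K$ and $D$ has a cycle with at least $n/K$ vertices, then $\operatorname{diam}(D)\le K^{O(1)}n^2$.*

*Proof.* A *layer* is a set of gates with disjoint supports. We first construct a fixed sequence of $O(\log^2n)$ layers such that every even permutation is a *subproduct*, that is, a product of some of the gates in the given order. Suppose first that gates are double transpositions.

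Let $S$ be a set of at most $N/3$ positions. Take two copies $S'$ and $S''$ of it among the positions, the three sets being disjoint. Apply Proposition 5 to $S$ with groups of size one, and pair each transposition with its copy on $S'$. The subproducts of these layers realize any permutation of $S$, together with its copy on $S'$.

Use four such sequences, with copies on $S',S'',S',S''$ in turn. They realize any commutator of two permutations of $S$, with the identity elsewhere. Every even permutation of $S$ is such a commutator [Ore51]. By Proposition 5 with groups of size $\lfloor N/8\rfloor$, a bounded number of fixed sets $S$ suffices for all even permutations of the positions. If gates are 3-cycles, split each double transposition into two 3-cycles, which doubles the number of layers.

We now implement the layers in order. We maintain a permutation $G$ such that $Gd$ is cheap for every subproduct $d$ of the gates implemented so far. Initially $G$ is the identity.

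Take $k_0$ remaining gates $d_i$ of the current layer, or all of them if there are fewer. Apply Proposition 14 to the gates $Gd_iG^{-1}$. After renumbering, $\pi Gd_i=t_i\pi G$ for at least half of them. For every set $I$ of these indices,
$$\Big(g\prod_{i\in I}t_i\Big)\,\pi\,Gd=(g\pi G)\Big(\prod_{i\in I}d_i\Big)d .$$
So these gates are implemented, with $g\pi G$ in place of $G$, at the additional cost of two cheap permutations. A layer takes $O(N/k_0+\log n)$ such steps, and the total cost is $K^{O(1)}n^2$.

At the end, $Gd$ is cheap for every even $d$. If $G$ is odd, write each even permutation as a product of two odd ones. In either case all even permutations are cheap, and (1) applies. ∎

## 7 Motion planning on strongly biconnected digraphs

**Theorem 16.** *Let $D$ be a strongly biconnected digraph with $n\ge8$ vertices, whose underlying graph is not a cycle. Then*
$$\operatorname{diam}(D)\le\Big(\frac n{b(D)}\Big)^{O(1)}\,2^{O(\sqrt{\log n\log\log n})}\,n^2 .$$

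*Proof.* If $b(D)<n/2$, then $D$ has a cycle with more than $n/2$ vertices, by Proposition 4(b). Apply Theorem 15 with $K=\max(\log n,\,n/b(D))$.

It remains to bound $\lambda(n)$, where $\lambda(x)$ is the least number $\lambda\ge1$ such that $\operatorname{diam}(H)\le\lambda|V(H)|^2$ for all strongly biconnected $H$ with at most $x$ vertices and $b(H)\ge|V(H)|/2$.

**Claim.** If $8\le h\le n/3$ and no cycle of $D$ has more than $h$ vertices, then $\operatorname{diam}(D)=O(\lambda(36h)\,n^2\log^3n)$.

We may assume that $D$ has at most $2n$ arcs. Take the cells of Theorem 9. A *chain* is a sequence of cells in which consecutive cells share an arc. Any two cells are joined by a chain of $O(n/h)$ cells, since alternate cells of a shortest chain are pairwise arc-disjoint.

An *operation* is a reachable change of configuration inside one cell, or inside the union of two cells sharing an arc, the hole being there. Such a digraph $H$ has between $3h$ and $36h$ vertices, and $b(H)\ge|V(H)|/2$ by Proposition 4(b). So an operation costs at most $\lambda(36h)(36h)^2$ moves, and so does its inverse. By Theorem 2, one operation can put the hole and any $2h+2$ objects of $H$ on prescribed vertices of $H$.

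Assign each position to a cell containing it, and sort the positions by the indices of their cells. Cut this list into groups of size $h$. The cells of group $i$ lie in an interval of the sequence, of length $s_i$ say, and $\sum_is_i=O((n/h)^2\log n)$.

Consider an even permutation supported on groups $i$ and $j$ and two further positions. There is a chain of $O(n/h+s_i+s_j)$ cells which starts with a cell containing the hole and visits the cells of all these positions. Move along it. At each step, use one operation to put the hole, and all objects of the support met so far, in the next cell. Permute these objects in the last cell, and then undo the previous operations in reverse order. This realizes the permutation.

By Proposition 5, every even permutation takes $O((n/h)^2\log^3n)$ operations. With (1), this proves the claim.

Now let $n$ be large and put $K=2^{\sqrt{\log n\log\log n}}$. Let $H$ be one of the digraphs in the definition of $\lambda(x)$, with $n'\le x\le n$ vertices. If $n'<8K$, use Theorem 2. If $H$ has a cycle with at least $n'/K$ vertices, use Theorem 15. Otherwise apply the claim to $H$, with $h=\lfloor n'/K\rfloor$. We obtain
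$$\lambda(x)\le\max\big\{K^{O(1)},\ O(\log^3n)\,\lambda(36x/K)\big\}.$$
The recursion has depth $O(\log n/\log K)$. Therefore
$$\lambda(n)\le K^{O(1)}(\log n)^{O(\log n/\log K)}=K^{O(1)}.\qquad∎$$

The dependence on $b(D)$ cannot be removed.

**Theorem 17.** *If $D$ is strongly biconnected and $1\le b(D)\le n/10$, then $\operatorname{diam}(D)=\Omega(n^3/b(D))$.*

*Proof.* Put $b=b(D)$, and take a series set $F$ of size $s=n-b$. At most $2b$ vertices lie in beads with more than one vertex. Let $r$ be a one-vertex bead, and number the other beads round the ring, modulo $s-1$.

Split a closed walk of the hole into excursions from $r$. Suppose that, during an excursion, the hole crosses an edge of $F$ and later comes back over it. The second crossing returns the object moved by the first. So an excursion which does not go round the ring leaves every object in its bead.

An excursion which goes round the ring takes at least $s$ moves. It shifts one object of each numbered bead to the next numbered bead, all in the same direction. Thus all but at most $2b$ objects are shifted alike.

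Put $k=\lfloor n/3\rfloor$. There are at least $2k$ one-vertex beads other than $r$. For $i\le k$, pair the objects on the $i$-th and $(i+k)$-th of them. Let $\Phi$ be the sum, over these pairs, of the cyclic distance between the two bead numbers. Initially $\Phi\ge k^2$, and an excursion round the ring changes $\Phi$ by at most $2b$.

As a target, put pair $i$ on the $(2i-1)$-th and $2i$-th one-vertex beads, so that $\Phi\le n$. By Theorem 2 this target is reachable, possibly after exchanging the members of one pair. Reaching it takes at least $s(k^2-n)/(2b)$ moves. ∎

We now allow any number of holes, and obstacles without destinations.

**Corollary 18.** *Let $D$ be strongly triconnected or, more generally, strongly biconnected with $\mathcal G(D)$ of minimum degree at least 3. Every feasible instance on $D$, with any number of robots and obstacles, can be solved with $n^2\,2^{O(\sqrt{\log n\log\log n})}$ moves.*

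*Proof.* We may assume that $n\ge8$. Give each obstacle the destination which it reaches in some solution. With one hole, apply Proposition 4(a) and Theorem 16.

With several holes, fill all but one of them with dummy objects, in both the initial and the final configuration. If $\mathcal G(D)$ is not bipartite, then odd permutations can be realized too, and the new instance is feasible.

If $\mathcal G(D)$ is bipartite, Theorem 2 leaves two reachability classes. They are distinguished by the parity of the permutation of all $n$ tokens, hole included, plus the side containing the hole. After at most one move, two of the original holes are on the same side. Exchanging their roles changes the class, so one of the two choices is feasible.

Apply Theorem 16, and omit the moves of the dummy objects. ∎

Theorems 16 and 17 together give the following characterization.

**Corollary 19.** *Consider a sequence of strongly biconnected digraphs $D$, with $n\to\infty$, whose underlying graphs are not cycles. Then $\operatorname{diam}(D)\le n^{2+o(1)}$ if and only if $b(D)\ge n^{1-o(1)}$.*

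## 8 Conclusion

On strongly triconnected digraphs, rearranging all objects costs no more in the worst case than moving one robot, up to a factor $n^{o(1)}$. Among strongly biconnected digraphs with one hole, the existence of a nearly quadratic bound depends only on the underlying graph.

Two quantitative questions remain. We do not know whether $O(n^2)$ moves suffice on strongly triconnected digraphs. Nor do we know whether the exponent of $n/b(D)$ in Theorem 16 can be reduced to 1, which would match Theorem 17 up to a factor $n^{o(1)}$.
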